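# A Short Proof of the Upper Bound of Bayesian Generalization Error in Partial Concept Bottleneck Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial concept bottleneck model (PCBM) is a neural network in which some units of the last hidden layer are supervised by observed concepts. Its Bayesian generalization error is governed by a real log canonical threshold (RLCT). For the three-layered linear architecture, Hayashi and Sawada bounded this RLCT by that of the unsupervised subnetwork plus half the number of remaining weights. We prove their theorem by a single integral estimate. The proof needs no auxiliary model, no description of the optimal parameters, no regularity argument, and no addition rule for RLCTs. It holds for true weights of every rank and applies unchanged to analytic activation functions.

## 1 Introduction

A concept bottleneck model (CBM) makes a neural network interpretable by training its last hidden layer to reproduce concepts annotated by humans (Koh et al., 2020). Annotation is expensive, so it is attractive to supervise only part of that layer (Sawada & Nakamura, 2022). The resulting model is called a partial CBM (PCBM). In the three-layered linear case, it predicts an output $y$ and a concept vector $c$ from an input $x$ by

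$$y=A_1B_1x+A_2B_2x,\qquad c=B_2x .$$

Such a model is singular in general. Its expected Bayesian generalization error for a sample of size $n$ is $\lambda_{\mathrm P}/n+o(1/n)$, where $\lambda_{\mathrm P}$ is a real log canonical threshold (RLCT) (Watanabe, 2009). In order to compare PCBM with CBM, Hayashi & Sawada (2024) derived the bound

$$\lambda_{\mathrm P}\le \lambda_{\mathrm R}+\frac D2 .$$

Here $\lambda_{\mathrm R}$ is the RLCT of the reduced rank regression $y=A_1B_1x$, and $D$ is the number of entries of $(A_2,B_2)$. Their proof dominates the error function by that of two separately trained networks, studies the zero set of the latter, and adds the RLCTs of the two networks.

This paper compares the two defining integrals directly. Let $K$ and $K_{\mathrm R}$ be the error functions of PCBM and of reduced rank regression. They coincide when $(A_2,B_2)$ takes its true value. Moving $(A_2,B_2)$ by a distance of order $\sqrt{K_{\mathrm R}}$ increases the error by at most a constant factor, and these moves fill a ball whose volume is of order $K_{\mathrm R}^{D/2}$. Therefore

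$$\int K^{-s}\ \ge\ \mathrm{const}\cdot\int K_{\mathrm R}^{-(s-D/2)} ,$$

and the bound follows because an RLCT is the exponent at which such an integral starts to diverge.

Section 2 reviews earlier work, and Section 3 recalls the definitions. Section 4 states the theorem, Section 5 discusses the argument, and Section 6 concludes. Appendix A contains the complete proof. Appendix B is a supplement on the closed form of the bound.

## 2 Related Works

The RLCT of reduced rank regression was determined by Aoyagi & Watanabe (2005) through a sequence of blow-ups. Pepin Lehalleur & Rimányi (2024) identified the RLCT of a linear network with half the codimension of its set of optimal parameters. Treisman (2026) rederived the Aoyagi–Watanabe formula from arcs and from singular values. For concept-based networks, Hayashi & Sawada (2023) studied CBM, and Hayashi & Sawada (2024) studied PCBM. The last paper is the closest work: the theorem and the division of the weights into $(A_1,B_1)$ and $(A_2,B_2)$ come from it, and it contains the only earlier proof that we know of.

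Bounding an RLCT by restricting the domain of integration is a standard technique. The model for our argument is Watanabe (2009, Theorem 7.3), which gives $\lambda\le D/2$ when the error vanishes identically after $D$ coordinates are fixed; see also Kurumadani (2024) and Treisman (2026, Lemma 2.1). In PCBM, a nonzero error remains after $(A_2,B_2)$ is fixed, and we use its square root as the radius of the region of integration.

General rules for comparing and adding RLCTs are collected in Lin (2017), and their complex counterparts in Demailly & Kollár (2001). The inequality proved below can also be deduced from such rules. Our contribution is a proof that dispenses with them.

## 3 Preliminaries

### 3.1 Framework of Bayesian Inference

Let $(X_i,Y_i)_{i=1}^n$ be independent observations from $q(x)q(y|x)$. Consider a model $p(y|w,x)$ with a prior $\varphi$ on a compact set $\mathcal W\subset\mathbb R^d$. The posterior is proportional to $\varphi(w)\prod_i p(Y_i|w,X_i)$, and the predictive distribution $p^*$ is the posterior mean of the model. The Bayesian generalization error $G_n$ is the Kullback–Leibler (KL) divergence from $q$ to $p^*$, averaged over the input. The averaged error function $K(w)$ is the same quantity with $p(\cdot|w,\cdot)$ in place of $p^*$.

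### 3.2 Singular Learning Theory

As usual, parameter sets are compact, are defined by analytic inequalities, and are the closures of their interiors. Error functions are nonnegative and analytic, and their zero sets are nonempty and of measure zero.

**Definition 3.1 (RLCT).** The function $\zeta(z)=\int_{\mathcal W}K(w)^z\,dw$, defined for $\Re z>0$, extends meromorphically to $\mathbb C$ with poles at negative rational numbers. If $-\lambda$ is the largest pole, then $\lambda$ is called the RLCT of $K$.

The following classical restatement is often taken as the definition. We include its proof in Appendix A.

**Lemma 3.1.** *The integral $\int_{\mathcal W}K^{-s}\,dw$ is finite for $0\le s<\lambda$ and infinite for $s>\lambda$.*

The next two theorems give the statistical meaning of the bound and its numerical value. Neither is used to prove the main theorem. Norms of matrices are Frobenius norms.

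**Theorem 3.1 (Watanabe, 2009).** *Suppose that the model realizes $q$ and satisfies the fundamental conditions of that book, and that the prior is smooth and positive on $K^{-1}(0)$. Then $\mathbb E[G_n]=\lambda/n+o(1/n)$, where $\lambda$ is the RLCT of the averaged error function.*

**Theorem 3.2 (Aoyagi & Watanabe, 2005).** *Let $C$ be an $M\times N$ matrix of rank $r\le h$. Let $U\in\mathbb R^{M\times h}$ and $V\in\mathbb R^{h\times N}$ range over a sufficiently wide compact set. The RLCT $\lambda_{\mathrm R}(M,h,N,r)$ of $\|UV-C\|^2$ has the following value.*

1. *If $M+r\le N+h$, $N+r\le M+h$, and $h+r\le M+N$, it is*
$$\tfrac18\{2(h+r)(M+N)-(M-N)^2-(h+r)^2+e\},$$
*where $e\in\{0,1\}$ has the parity of $M+N+h+r$.*
2. *If $N+h<M+r$, it is $\frac12\{hN+r(M-h)\}$.*
3. *If $M+h<N+r$, it is $\frac12\{hM+r(N-h)\}$.*
4. *If $M+N<h+r$, it is $\frac12MN$.*

## 4 Main Theorem

Consider a network with $N$ inputs, $M$ outputs, $H_1$ unsupervised hidden units, and $H_2$ supervised hidden units. Its weights are $A=[A_1,A_2]$ and $B=[B_1;B_2]$, where $A_i\in\mathbb R^{M\times H_i}$ and $B_i\in\mathbb R^{H_i\times N}$. The true weights $A^0=[A_1^0,A_2^0]$ and $B^0=[B_1^0;B_2^0]$ are arbitrary matrices of the same form with $H_1^0\le H_1$ unsupervised units.

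**Definition 4.1 (RLCT of PCBM).** Put

$$K(A,B)=\|AB-A^0B^0\|^2+\|B_2-B_2^0\|^2,\qquad K_{\mathrm R}(A_1,B_1)=\|A_1B_1-A_1^0B_1^0\|^2 .$$

We write $\lambda_{\mathrm P}$ for the RLCT of $K$ on its parameter set $\mathcal W$. We write $\lambda_{\mathrm R}=\lambda_{\mathrm R}(M,H_1,N,\operatorname{rank}(A_1^0B_1^0))$ for the RLCT of $K_{\mathrm R}$ on its parameter set $\mathcal W_1$.

Both sets are compact and sufficiently wide, as in Hayashi & Sawada (2024). In particular, $\mathcal W$ contains the product of $\mathcal W_1$ and a neighborhood of $(A_2^0,B_2^0)$.

**Theorem 4.1 (Main Theorem; Hayashi & Sawada, 2024).** *For all true weights,*

$$\lambda_{\mathrm P}\le\lambda_{\mathrm R}\bigl(M,H_1,N,\operatorname{rank}(A_1^0B_1^0)\bigr)+\frac{H_2(M+N)}2 .$$

The proof is in Appendix A. The statistical consequence, also due to Hayashi and Sawada, is as follows.

**Theorem 4.2 (Bayesian Generalization Error in PCBM).** *Let*

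$$p(y,c|A,B,x)\propto\exp\bigl(-\tfrac12\|y-ABx\|^2-\tfrac12\|c-B_2x\|^2\bigr),$$

*and let $q(y,c|x)$ be given by the same expression with the true weights. Assume the conditions of Theorem 3.1, and let $\mathbb E[xx^{\top}]$ be positive definite. Then*

$$\mathbb E[G_n]\le\frac1n\Bigl(\lambda_{\mathrm R}+\frac{H_2(M+N)}2\Bigr)+o\Bigl(\frac1n\Bigr).$$

Indeed, the KL divergence is $\frac12\mathbb E\|(AB-A^0B^0)x\|^2+\frac12\mathbb E\|(B_2-B_2^0)x\|^2$, which lies between two positive multiples of $K$. Its RLCT is therefore $\lambda_{\mathrm P}$ by Lemma 3.1, and Theorems 3.1 and 4.1 apply.

## 5 Discussion

First, we compare the two proofs. The earlier one has four steps:

1. It passes from $K$ to the auxiliary function $K_{\mathrm R}+\|A_2B_2-A_2^0B_2^0\|^2+\|B_2-B_2^0\|^2$, using the monotonicity of RLCTs.
2. It solves the equations of the zero set of this function.
3. It concludes that the $(A_2,B_2)$ part is a regular model, whose RLCT is half its dimension.
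4. It applies the addition rule for functions of disjoint sets of variables.

The addition rule is a separate theorem, usually proved by converting poles into the asymptotics of Laplace integrals. Appendix A replaces all four steps with the volume of a ball.

Second, the shorter proof removes a difficulty concerning ranks. Step 2 infers $A_2=A_2^0$ from $(A_2-A_2^0)B_2^0=0$. This requires $B_2^0$ to have full row rank, which the theorem does not assume and which is impossible when $H_2>N$. Step 3 also requires a nondegenerate Hessian, since $t^2$ and $t^4$ have the same zero set but different RLCTs. These points can be repaired by a further comparison of functions. They do not arise in our proof, which never determines where $K$ vanishes.

Third, linearity of the network plays no role. The proof uses only that $\sqrt K$ is Lipschitz and that $K=K_{\mathrm R}$ when $(A_2,B_2)=(A_2^0,B_2^0)$. Hence it also covers nonlinear three-layered PCBM, which is among the cases left for future work by Hayashi & Sawada (2024).

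**Corollary 5.1.** *Let $\sigma:\mathbb R\to\mathbb R$ be analytic and act coordinatewise, and let the input be bounded. Put*

$$K^\sigma=\mathbb E\|A\sigma(Bx)-A^0\sigma(B^0x)\|^2+\mathbb E\|\sigma(B_2x)-\sigma(B_2^0x)\|^2,$$

$$K^\sigma_{\mathrm R}=\mathbb E\|A_1\sigma(B_1x)-A_1^0\sigma(B_1^0x)\|^2 .$$

*If $K_{\mathrm R}^\sigma\not\equiv0$, the RLCT of $K^\sigma$ is at most that of $K^\sigma_{\mathrm R}$ plus $H_2(M+N)/2$.*

*Proof.* The two functions agree when $(A_2,B_2)=(A_2^0,B_2^0)$. Moreover, $\sqrt{K^\sigma}$ is the $L^2$ norm of a residual that is Lipschitz on $\mathcal W$ uniformly in $x$, so it is Lipschitz. The proof of Theorem 4.1 now applies word for word. ∎

Finally, the argument gives only an upper bound, because it discards most of the parameter set. It does not determine $\lambda_{\mathrm P}$ or the order of the largest pole.

## 6 Conclusion

We proved the Hayashi–Sawada bound on the RLCT of PCBM by integrating the weights of the supervised units over a ball whose radius follows the error of the other units. The argument starts from the definition of the RLCT, imposes no rank condition, and extends to analytic activations.

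## References

- M. Aoyagi and S. Watanabe. Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks*, 18(7):924–933, 2005.
- J.-P. Demailly and J. Kollár. Semi-continuity of complex singularity exponents and Kähler–Einstein metrics on Fano orbifolds. *Ann. Sci. École Norm. Sup. (4)*, 34(4):525–556, 2001.
- N. Hayashi and Y. Sawada. Bayesian generalization error in linear neural networks with concept bottleneck structure and multitask formulation. arXiv:2303.09154, 2023.
- N. Hayashi and Y. Sawada. Upper bound of Bayesian generalization error in partial concept bottleneck model (CBM): Partial CBM outperforms naive CBM. arXiv:2403.09206, 2024.
- P. W. Koh, T. Nguyen, Y. S. Tang, S. Mussmann, E. Pierson, B. Kim, and P. Liang. Concept bottleneck models. *ICML*, 2020.
- Y. Kurumadani. Real log canonical thresholds at non-singular points. arXiv:2408.13030, 2024.
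- S. Lin. Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals. *Journal of Algebraic Statistics*, 8(1), 2017. arXiv:1003.5338.
- S. Pepin Lehalleur and R. Rimányi. Geometry of the fibers of the multiplication map of deep linear neural networks. arXiv:2411.19920, 2024.
- Y. Sawada and K. Nakamura. Concept bottleneck model with additional unsupervised concepts. *IEEE Access*, 10, 2022.
- Z. Treisman. Arcs, varieties of complexes, and the learning coefficient of reduced-rank regression. arXiv:2612.21638, 2026.
- S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.
- D. V. Widder. *The Laplace Transform*. Princeton University Press, 1941.

## A Proof of Main Theorem

*Proof of Theorem 4.1.* Write $u=(A_1,B_1)$ and $v=(A_2-A_2^0,\,B_2-B_2^0)\in\mathbb R^D$, where $D=H_2(M+N)$. Then $K(u,0)=K_{\mathrm R}(u)$. Since $\sqrt K$ is the norm of a polynomial map, it has a Lipschitz constant $L$ on $\mathcal W$. For a small fixed $\delta>0$, the region

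$$\bigl\{(u,v):\ u\in\mathcal W_1,\ \ \|v\|<\delta\sqrt{K_{\mathrm R}(u)}\,\bigr\}$$

lies in $\mathcal W$, and on it $\sqrt{K(u,v)}\le(1+L\delta)\sqrt{K_{\mathrm R}(u)}$. Integrate over this region, first in $v$. With $\omega_D$ the volume of the unit ball, we obtain for every $s>0$

$$\int_{\mathcal W}K^{-s}\,du\,dv\ \ge\ \frac{\omega_D\,\delta^D}{(1+L\delta)^{2s}}\int_{\mathcal W_1}K_{\mathrm R}^{-(s-D/2)}\,du .$$

By Lemma 3.1, the right side is infinite for $s>\lambda_{\mathrm R}+D/2$, while the left side is finite for $s<\lambda_{\mathrm P}$. Hence $\lambda_{\mathrm P}\le\lambda_{\mathrm R}+D/2$. ∎

For completeness we also prove the lemma. The argument is Landau's; see Widder (1941, Chapter II).

*Proof of Lemma 3.1.* Scaling $K$ changes neither the poles nor the convergence, so assume $K\le1$. Expand $K^{-s}=Ke^{(1+s)|\log K|}$ in its series of nonnegative terms. Since $\zeta^{(j)}(1)=\int K(\log K)^j\,dw$, monotone convergence gives

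$$\int_{\mathcal W}K^{-s}\,dw=\sum_{j\ge0}\frac{\zeta^{(j)}(1)}{j!}\,(-s-1)^j\qquad(s\ge0).$$

This is the Taylor series of $\zeta$ at $1$, evaluated at $-s$. Its radius of convergence is the distance $1+\lambda$ from $1$ to the nearest pole. ∎

## B Closed Form of the Bound

Appendix A proves Theorem 4.1 without evaluating $\lambda_{\mathrm R}$. To replace $\lambda_{\mathrm R}$ in the bound by the expressions of Theorem 3.2, one needs only that $\lambda_{\mathrm R}$ is at most those expressions. We check this directly, so that the closed form of the bound does not depend on that theorem either. The idea of counting a codimension and minimizing a quadratic is known (Pepin Lehalleur & Rimányi, 2024; Treisman, 2026).

Put $h=H_1$, $C=A_1^0B_1^0$, and $r=\operatorname{rank}C$. Fix an integer $k$ with $r\le k\le\min(h,N)$. After permuting the columns of $C$ and $B_1$ in the same way, we can write $C=[C_1,\,C_1T^0]$, where $C_1$ is $M\times k$ of rank $r$. Where the upper left $k\times k$ block $P$ of $B_1$ is invertible, the equations

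$$B_1=\begin{pmatrix}P&PT\\R&RT+Z\end{pmatrix},\qquad A_1=\bigl[(C_1+E-YR)P^{-1},\ Y\bigr]$$

define smooth coordinates $(P,R,T,Z,E,Y)$, with empty blocks allowed. In these coordinates,

$$A_1B_1-C=\bigl[E,\ \ ET+YZ+C_1(T-T^0)\bigr].$$

This vanishes on the affine subspace $E=0$, $Z=0$, $C_1(T-T^0)=0$, whose codimension is

$$m(k)=Mk+(h-k)(N-k)+r(N-k).$$

A sufficiently wide $\mathcal W_1$ contains in its interior a point of this subspace with $P$ invertible. Near that point, $K_{\mathrm R}\le\mathrm{const}\cdot\|\xi\|^2$, where $\xi\in\mathbb R^{m(k)}$ is the coordinate normal to the subspace. Since $\int\|\xi\|^{-m(k)}d\xi$ diverges at the origin, Lemma 3.1 gives $\lambda_{\mathrm R}\le m(k)/2$.

It remains to choose $k$. With $k^*=(h+r+N-M)/2$, we have

$$m(k)=(k-k^*)^2+\tfrac14\{2(h+r)(M+N)-(M-N)^2-(h+r)^2\}.$$

The conditions of case 1 say exactly that $r\le k^*\le\min(h,N)$, and there we take $k=\lfloor k^*\rfloor$. In cases 2, 3, and 4, we take $k=r$, $k=h$, and $k=N$, respectively. These choices are admissible because $r\le M$ forces $h<N$ in case 3 and $N<h$ in case 4. In each case, $m(k)/2$ is the expression listed in Theorem 3.2. ∎
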